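\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{A Short Proof of a Security Bound\\ in an Identity Disclosure Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A person in a rare category is easy to find in a published data-set, and one remedy is to randomize the category of each record independently. Suppose that an intruder picks uniformly among the records released with his target's category, and that no record is more likely to be released with that category than the target's own. Ghatak and Roy (2018) showed, by a double induction, that his chance of success is then greatest when there is exactly one such record. We prove this theorem in a few lines, by interchanging the target with one other unit and adding the resulting inequalities.
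\end{abstract}

\section{Introduction}

Statistical agencies publish records on individuals, and deleting the names does not make those records anonymous. Suppose that a file lists occupations and contains a single lighthouse keeper. Anyone who knows that a particular lighthouse keeper took part in the survey can locate that row and read the rest of it.

Measures of this risk are studied in \cite{BKP,SS,NZY}, among others. We work in the setting of Nayak, Zhang and You \cite{NZY}, as do Ghatak and Roy \cite{GR}. A variable $X$ has categories $c_1,\ldots,c_k$, with frequencies $\mathbf{T}=(T_1,\ldots,T_k)$ in the data-set. An intruder knows that his target unit $B$ is in the data-set and has category $c_1$.

In the post-randomization method \cite{GKWW}, the agency replaces $X$ by a variable $Z$, independently for each unit, using transition probabilities
\begin{equation}
p_{ij}=P[Z=c_j\mid X=c_i].
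\end{equation}
We write $\mathbf{S}=(S_1,\ldots,S_k)$ for the released frequencies. Inverse Frequency Post Randomization (IFPR) divides the categories into blocks and moves units only within a block. If $c_1$ lies in the block $\{c_1,\ldots,c_{k_1}\}$, with $k_1\ge2$, then on this block
\begin{equation}\label{eq:ifpr}
p_{ii}=1-\frac{\theta}{T_i},\qquad p_{ij}=\frac{\theta}{(k_1-1)T_i}\quad(i\ne j),
\end{equation}
where $0<\theta<\min_{i\le k_1}T_i$. This choice preserves the frequencies in expectation. Given a level $0<\xi<1$, the agency wants the event CM of a correct match to satisfy
\begin{equation}\label{eq:goal}
P[\mathrm{CM}\mid S_1=a,\ \mathbf{T}=\mathbf{t}]\le\xi\quad\text{for every possible value $a$ of $S_1$.}
\end{equation}

Nayak et al.\ \cite{NZY} achieved this for $\xi>1/3$. Ghatak and Roy \cite{GR} reached any $\xi$ for a target in $c_1$, provided that enough categories are at least as frequent as $c_1$. Zhai and Nayak \cite{ZN} later gave a different method that also covers $\xi\le1/3$. The main result of \cite{GR}, their Theorem~3.1, says that if $p_{11}\ge p_{j1}$ for all $j$, then the probability in \eqref{eq:goal} is largest at $a=1$. The comparison of $a=1$ with $a=2$ is due to \cite{NZY}. The proof for general $a$ in \cite{GR} takes several pages. It expands sums of falling factorials for two categories, and then proceeds by induction on the number of categories.

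The same inequality occurs in survey sampling. Given $S_1=a$, the units released as $c_1$ form a rejective (conditional Poisson) sample of size $a$. In that language the theorem says that the largest inclusion probability is at most $a$ times the largest drawing probability, which is a result of Milbrodt \cite{M}. Yu \cite[Theorem~1]{Y} proved a stronger statement, which gives monotonicity in $a$, using elementary symmetric functions, Newton's inequalities and a lemma on majorization.

We prove the theorem of Ghatak and Roy in full with one interchange and one sum. The proof uses no induction, no symmetric functions and no outside result. Interchanging two labels is a standard device. The closest use of it that we know is \cite[Proposition~1]{Y}, which compares ratios of inclusion to drawing probabilities for a different design, successive sampling. We know \cite{M} only through the account in \cite{Y}, and \cite{ZN} only through its abstract, so our comparison of proofs is with \cite{GR} and \cite{Y}.

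\section{Our Approach}

Call a unit a \emph{match} if it is released with category $c_1$. If there is no match, the intruder gives up. Otherwise he picks one of the matches uniformly at random, and CM is the event that he picks $B$.

The approach of \cite{GR} is to compute the probability of picking $B$ for each $a$ and to compare the resulting expressions. We keep $a$ fixed and compare $B$ with the other units. An outcome in which the intruder picks $B$ becomes one in which he picks $u$ when the two units trade places, and we can read off how this changes its probability. So each unit is picked at least a certain fraction as often as $B$, and the fraction does not depend on $a$. Since the probabilities of all the picks add up to one, this bounds the risk. For $a=1$ the comparison is exact.

\section{Model, Assumptions and Results}

Fix the original data, with frequencies $\mathbf{T}=\mathbf{t}$ and $t_1\ge1$. All probabilities below are conditional on these data. For $i\le k_1$, let
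\[
\alpha_i=p_{i1},\qquad \beta_i=\frac{\alpha_i}{1-\alpha_i}
\]
be the probability and the odds that a unit of category $c_i$ becomes a match.\footnote{In \cite{GR} the definition is printed as $\alpha_i=p_{1i}$, but the quantity used in the calculations is $p_{i1}$.} We assume that $0<\alpha_i<1$ for $i\le k_1$ and that $p_{i1}=0$ for $i>k_1$. The special form \eqref{eq:ifpr} is not needed until Lemma~\ref{lem}.

Let $U$ be the set of the $N=t_1+\cdots+t_{k_1}$ units in the first block. Give a unit $u$ of category $c_i$ the weight $w_u=\beta_i$, so that $w_B=\beta_1$. By independence, for $A\subseteq U$,
\begin{equation}\label{eq:weight}
P[\text{the set of matches is }A]=C\prod_{u\in A}w_u,\qquad C=\prod_{i=1}^{k_1}(1-\alpha_i)^{t_i}.
\end{equation}
The possible values of $S_1$ are $a=0,1,\ldots,N$. For these we define the risk
\[
R_1(a,\mathbf{t})=P[\mathrm{CM}\mid S_1=a,\ \mathbf{T}=\mathbf{t}],
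\]
which is zero for $a=0$.

This is the quantity in Theorem~3.1 of \cite{GR}. Indeed, let $\Sigma_s$ be the sum of $\prod_{u\in A}w_u$ over the $s$-element subsets $A$ of $U\setminus\{B\}$. Then \eqref{eq:weight} gives their Equation~(10),
\begin{equation}\label{eq:formula}
R_1(a,\mathbf{t})=\frac1a\cdot\frac{\beta_1\Sigma_{a-1}}{\beta_1\Sigma_{a-1}+\Sigma_a},\qquad 1\le a\le N.
\end{equation}
We now state the theorem. Its proof, in the Appendix, uses only \eqref{eq:weight} and does not need \eqref{eq:formula}.

\begin{thm}[Ghatak and Roy]\label{thm}
If $\alpha_1\ge\alpha_j$, or equivalently $\beta_1\ge\beta_j$, for all $j\le k_1$, then for every $1\le a\le N$,
\[
R_1(a,\mathbf{t})\le R_1(1,\mathbf{t})=\frac{\beta_1}{\sum_{j=1}^{k_1}t_j\beta_j}.
\]
\end{thm}

The value at $a=1$ is known from \cite{SS,NZY}, and our proof produces it along with the inequality. To obtain the security guarantee of \cite{GR}, it remains to choose $\theta$ and the block size. The next lemma, also proved in the Appendix, does this explicitly.

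\begin{lem}\label{lem}
Let the first block be randomized by \eqref{eq:ifpr}, where $k_1\ge2$ and $t_j\ge t_1$ for all $j\le k_1$. Put $\theta^\star=t_1(1-1/k_1)$. If $0<\theta\le\theta^\star$, then for every $0\le a\le N$,
\[
R_1(a,\mathbf{t})\le\psi(t_1,\theta):=\Bigl[t_1+\frac{\theta^2}{t_1-\theta}\Bigr]^{-1}.
\]
In particular, $\theta=\theta^\star$ achieves \eqref{eq:goal} whenever
\begin{equation}\label{eq:size}
t_1\Bigl(k_1-1+\frac1{k_1}\Bigr)\ge\frac1\xi.
\end{equation}
\end{lem}

For $t_1<1/\xi$, Ghatak and Roy solve $\psi(t_1,\theta)=\xi$ and require $k_1\ge t_1/(t_1-\theta)$, that is, $\theta\le\theta^\star$. The lemma therefore covers their choice of $\theta$. Since $\psi$ is strictly decreasing in $\theta$, their requirement on the block size is equivalent to \eqref{eq:size}.

\section{Numerical Results}

The simulated data-set of \cite{GR} has $t_1=2$, its next smallest frequency is $106$, and the desired level is $\xi=0.1$. The least block size satisfying \eqref{eq:size} is $k_1=6$, in agreement with \cite{GR}. Lemma~\ref{lem} gives $\theta^\star=5/3$ and a risk of at most $3/31\approx0.0968$ for every $a$.

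Condition \eqref{eq:size} is sufficient but not necessary. Keep $\theta=5/3$, and form a block from just the two categories of frequencies $2$ and $106$. Then $\beta_1=1/5$ exceeds $\beta_2=5/313$, so Theorem~\ref{thm} bounds the risk by $313/3276<0.1$. Table~\ref{tab} shows some values calculated from \eqref{eq:formula}.

\begin{table}[ht]
\centering
\caption{Risk, to four decimals, for a block with frequencies $(2,106)$ and $\theta=5/3$}
\label{tab}
\smallskip
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$a$ & 1 & 2 & 3 & 4 & 5 & 108\\
\hline
$R_1(a,\mathbf{t})$ & 0.0955 & 0.0886 & 0.0824 & 0.0770 & 0.0722 & 0.0093\\
\hline
\end{tabular}
\end{table}

The hypothesis of Theorem~\ref{thm} cannot simply be dropped. If the block contains two units, with weights $\beta_1<\beta_2$, then $R_1(1,\mathbf{t})=\beta_1/(\beta_1+\beta_2)<1/2=R_1(2,\mathbf{t})$.

\section{Conclusion}

When the target has the largest odds of being a match, a unique match is the worst case for a simple reason. A unit that is not a match can take the target's place only at the cost of a factor $w_u/w_B\le1$ in probability, whereas another match can do so at no cost. With a unique match, every other unit bears this cost.

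As in \cite{GR}, the guarantee concerns targets in $c_1$ and an intruder who picks uniformly among the matches. It does not cover an intruder who uses other variables to distinguish between them.

\section*{Appendix}

\subsection*{\underline{Proof to Theorem \ref{thm}}}

Condition on $S_1=a$. An outcome is a pair $(A,v)$, consisting of the set $A$ of $a$ matches and the intruder's pick $v\in A$. The pick is uniform, so by \eqref{eq:weight} the probability of $(A,v)$ is proportional to the product of the weights in $A$. Let $q_u$ be the probability that $u$ is picked, so that $q_B=R_1(a,\mathbf{t})$.

Take a unit $u\ne B$ in $U$. Interchanging $B$ and $u$ maps the outcomes $(A,B)$ bijectively onto the outcomes in which $u$ is picked.
\begin{itemize}
\item If $u\notin A$, then $u$ replaces $B$ in $A$, and the probability is multiplied by $w_u/w_B$.
\item If $u\in A$, then $A$ is unchanged, and the probability is multiplied by $1\ge w_u/w_B$.
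\end{itemize}
Hence $q_u\ge(w_u/w_B)\,q_B$, which also holds for $u=B$. Summing over $u$,
\[
1=\sum_{u\in U}q_u\ \ge\ R_1(a,\mathbf{t})\sum_{u\in U}\frac{w_u}{w_B}.
\]
For $a=1$ the second case cannot occur, so equality holds. Therefore
\[
R_1(a,\mathbf{t})\le\frac{w_B}{\sum_{u\in U}w_u}=R_1(1,\mathbf{t}),
\]
where $w_B=\beta_1$ and $\sum_{u\in U}w_u=\sum_{j=1}^{k_1}t_j\beta_j$. \qed

\subsection*{\underline{Proof to Lemma \ref{lem}}}

The case $a=0$ is trivial. Since $\theta\le\theta^\star$ and $t_j\ge t_1$, for $2\le j\le k_1$ we have
\[
\alpha_j=\frac{\theta}{(k_1-1)t_j}\le\frac1{k_1}\le1-\frac{\theta}{t_1}=\alpha_1,
\]
so Theorem~\ref{thm} applies. Also $1/\beta_1=\theta/(t_1-\theta)$ and $\sum_{j=2}^{k_1}t_j\beta_j\ge\sum_{j=2}^{k_1}t_j\alpha_j=\theta$. Thus, for $1\le a\le N$,
\[
\frac1{R_1(a,\mathbf{t})}\ \ge\ t_1+\frac1{\beta_1}\sum_{j=2}^{k_1}t_j\beta_j\ \ge\ t_1+\frac{\theta^2}{t_1-\theta}.
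\]
At $\theta=\theta^\star$ the right side equals $t_1(k_1-1+1/k_1)$, which is at least $1/\xi$ under \eqref{eq:size}. \qed

\end{document}
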